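# A Short Proof of the Uniqueness Theorem for Incomplete Pairwise Comparison Matrices

Claude

*Autonomous unpublished manuscript*

Abstract – **Bozóki, Fülöp and Rónyai proved that an incomplete pairwise comparison matrix, whose missing entries may take arbitrary positive reciprocal values, has exactly one completion with the smallest Perron eigenvalue if and only if its graph is connected. This note gives a short proof, existence included, from Perron's theorem, the Bolzano–Weierstrass theorem and elementary linear algebra. Every completion is rescaled to have equal row sums. Reciprocity then gives the existence of an optimal rescaled matrix, and one sum of squares gives its uniqueness, whatever the graph is. The graph matters only when the rescaling is undone. The same authors' description of the optimal set for disconnected graphs follows at once.**

Keywords – **Incomplete pairwise comparison matrix, eigenvalue optimization, diagonal similarity**

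## I. INTRODUCTION

A decision maker who has to weight $n$ criteria is often asked to estimate the ratios of their importances, two at a time [12]. The answers form a *pairwise comparison matrix* $\mathbf A=[a_{ij}]$, that is, an $n\times n$ matrix with

$$a_{ij}>0,\qquad a_{ij}a_{ji}=1\qquad (i,j=1,\dots,n). \tag{1}$$

Saaty's Eigenvector Method takes the weights from the positive right eigenvector of $\mathbf A$. The corresponding eigenvalue $\lambda_{\max}(\mathbf A)$ measures the inconsistency of the answers.

In an *incomplete* matrix [7], $d$ of the off-diagonal pairs $a_{ij},a_{ji}$ are unknown. Writing $x_k>0$ above the diagonal and $1/x_k$ below it for the $k$th unknown pair gives a *completion* $\mathbf A(\mathbf x)$. The least inconsistent completions [13] are the solutions of

$$\min\{\lambda_{\max}(\mathbf A(\mathbf x))\mid \mathbf x>\mathbf 0\}. \tag{2}$$

The Logarithmic Least Squares Method fits the weights to the known entries directly:

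$$\min\Big\{\sum_{a_{ij}\text{ known}}[\log(a_{ij}w_j/w_i)]^2\ \Big|\ \mathbf w>\mathbf 0,\ \sum_i w_i=1\Big\}. \tag{3}$$

The main theorem of Bozóki, Fülöp and Rónyai [3,4] says that (2) has exactly one solution if and only if the graph of the known comparisons is connected. Their proof rests on Kingman's log-convexity theorem [9], followed by an analysis of strict convexity. The recent survey [5] still refers to [4] for the result, and I know of no other published proof.

The aim of this note is to give a simpler proof. Its tools are not new. The matrix $[a_{ij}w_j/w_i]$ appears in Saaty's work [12], and rescaling to equal row sums is standard [6, Lemma 2]. Treating entries and weights together as logarithmic variables is familiar from geometric programming [2, Section 4.5]. Geometric means of two matrices and of their Perron vectors were used by Nussbaum [10, Theorem 1.1] to settle the equality case of Kingman's inequality. This is the closest earlier argument, and it is discussed in Section IV. Geometric means of comparison matrices also occur in the study of group consistency [14]. The contribution here is to prove both existence and uniqueness among the rescaled matrices, where each takes a few lines and neither involves the graph.

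## II. METHODOLOGY

### Graph representation

The graph $G$ of an incomplete matrix $\mathbf A$ has vertices $1,\dots,n$, and distinct vertices $i,j$ are adjacent when $a_{ij}$ is known. Let $s$ be the number of its connected components, and let

$$Z=\{\mathbf z\in\mathbb R^n\mid z_i=z_j\text{ for every edge }\{i,j\}\text{ of }G\}.$$

These are the vectors that are constant on each component, so $\dim Z=s$.

### Rescaled completions

For a positive matrix $\mathbf M$ and $\mathbf z\in\mathbb R^n$, define the *rescaling*

$$\mathbf M_{\mathbf z}=[m_{ij}e^{z_j-z_i}].$$

This is a diagonal similarity, so it preserves the eigenvalues. It also preserves (1), and $(\mathbf M_{\mathbf z})_{\mathbf z'}=\mathbf M_{\mathbf z+\mathbf z'}$.

As in [3], write the completions as $\mathbf B(\mathbf y)=\mathbf A(e^{y_1},\dots,e^{y_d})$. Let

$$\mathcal M=\{\mathbf B(\mathbf y)_{\mathbf z}\mid \mathbf y\in\mathbb R^d,\ \mathbf z\in\mathbb R^n\}.$$

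The logarithm of each entry of $\mathbf B(\mathbf y)_{\mathbf z}$ is an affine function of $(\mathbf y,\mathbf z)$. The entrywise logarithms of the members of $\mathcal M$ therefore form an affine subspace of $\mathbb R^{n\times n}$, which is closed and convex. Hence:

(a) every positive matrix that is a limit of members of $\mathcal M$ belongs to $\mathcal M$;

(b) if $\mathbf P,\mathbf Q\in\mathcal M$, then $[\sqrt{p_{ij}q_{ij}}\,]\in\mathcal M$.

### Row sums

Perron's theorem [11] states that the spectral radius $\lambda_{\max}(\mathbf M)$ of a positive square matrix is an eigenvalue, with a positive right eigenvector $\mathbf w$ and a positive left eigenvector $\mathbf v$, each unique up to a scalar factor.

The equation $\mathbf M\mathbf w=\lambda_{\max}(\mathbf M)\mathbf w$ says that every row of the rescaling $[m_{ij}w_j/w_i]$ sums to $\lambda_{\max}(\mathbf M)$. Call this rescaling the *normal form* of $\mathbf M$.

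Normalize $\mathbf v$ by $\sum_i v_i=1$. Adding the coordinates of $\mathbf v^T\mathbf M=\lambda_{\max}(\mathbf M)\mathbf v^T$ shows that $\lambda_{\max}(\mathbf M)$ is an average of the row sums with positive weights:

$$\lambda_{\max}(\mathbf M)=\sum_i v_i\sum_j m_{ij}. \tag{4}$$

## III. RESULTS

**Theorem 1** [3,4]: *Problem (2) has exactly one optimal solution if and only if $G$ is connected.*

*Proof.* Let $\mu\ge 0$ be the infimum in (2). Every member of $\mathcal M$ is similar to a completion, so its Perron eigenvalue is at least $\mu$.

*Step 1: some $\mathbf P\in\mathcal M$ has all row sums equal to $\mu$.* Take completions whose Perron eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ tend to $\mu$. The normal form of the $k$th one has row sums $\lambda_k$. Its entries are thus at most $\lambda_1$ and, by (1), at least $1/\lambda_1$. So a subsequence of the normal forms converges to a positive matrix $\mathbf P$ with row sums $\mu$. By (a), $\mathbf P\in\mathcal M$.

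*Step 2: there is only one such matrix.* Suppose that $\mathbf Q\in\mathcal M$ also has all row sums equal to $\mu$. By (b), $\mathbf R=[\sqrt{p_{ij}q_{ij}}\,]$ belongs to $\mathcal M$. Applying (4) to $\mathbf R$, and using $\sqrt{pq}=\frac12(p+q)-\frac12(\sqrt p-\sqrt q)^2$, gives

$$\mu\le\lambda_{\max}(\mathbf R)=\sum_{i,j}v_i\sqrt{p_{ij}q_{ij}}=\mu-\frac12\sum_{i,j}v_i\big(\sqrt{p_{ij}}-\sqrt{q_{ij}}\big)^2. \tag{5}$$

Every $v_i$ is positive, so $\mathbf Q=\mathbf P$.

*Step 3: undoing the rescaling.* The matrix $\mathbf P$ is a rescaling of some completion $\mathbf B^*$. By (4), $\lambda_{\max}(\mathbf P)=\mu$, so $\mathbf B^*$ is optimal. By Step 2, every optimal completion has normal form $\mathbf P$ and is therefore a rescaling of $\mathbf B^*$. Conversely, every completion that is a rescaling of $\mathbf B^*$ is optimal.

Now $\mathbf B^*_{\mathbf z}$ is a completion exactly when the known entries are unchanged, that is, when $\mathbf z\in Z$. The set of optimal completions is thus

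$$\{\mathbf B^*_{\mathbf z}\mid\mathbf z\in Z\}. \tag{6}$$

Finally, $\mathbf B^*_{\mathbf z}=\mathbf B^*$ exactly when $\mathbf z$ is constant. So (6) has one element if and only if $Z$ contains only constant vectors, that is, if and only if $G$ is connected. ∎

Since (6) holds for every graph, the disconnected case needs only a count of dimensions.

**Theorem 2** [3,4]: *If $G$ has $s$ connected components, then the minimizers of $\mathbf y\mapsto\lambda_{\max}(\mathbf B(\mathbf y))$ form a nonempty affine subspace of $\mathbb R^d$ of dimension $s-1$.*

*Proof.* Write $\mathbf B^*=\mathbf B(\mathbf y^*)$. Let $L:Z\to\mathbb R^d$ be the linear map that lists the differences $z_j-z_i$ at the unknown positions $i<j$. Then $\mathbf B^*_{\mathbf z}=\mathbf B(\mathbf y^*+L\mathbf z)$ for $\mathbf z\in Z$, so by (6) the set of minimizers is $\mathbf y^*+L(Z)$. Moreover, $L\mathbf z=\mathbf 0$ means $\mathbf B^*_{\mathbf z}=\mathbf B^*$, so the kernel of $L$ is the line of constant vectors. Hence $\dim L(Z)=s-1$. ∎

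*Remark.* For connected $G$, the algorithm in [3] uses the strict convexity of $\lambda_{\max}(\mathbf B(\mathbf y))$. This property was not needed above, but it can be recovered in the same way. Let $\mathbf y\ne\mathbf y'$ and $0<\theta<1$, and let $\mathbf P,\mathbf Q$ now be the normal forms of $\mathbf B(\mathbf y),\mathbf B(\mathbf y')$. As $Z$ contains only constant vectors, distinct completions are not rescalings of each other, so $\mathbf P\neq\mathbf Q$. The matrix $\mathbf R=[p_{ij}^{\theta}q_{ij}^{1-\theta}]$ is a rescaling of $\mathbf B(\theta\mathbf y+(1-\theta)\mathbf y')$. By (4) and the weighted inequality of arithmetic and geometric means,

$$\lambda_{\max}(\mathbf R)<\sum_{i,j}v_i\big(\theta p_{ij}+(1-\theta)q_{ij}\big)=\theta\lambda_{\max}(\mathbf B(\mathbf y))+(1-\theta)\lambda_{\max}(\mathbf B(\mathbf y')).$$

The remaining theorem of [3] goes back to Kaiser and Serlin [8]. It is included for completeness, with the usual projection argument for least squares problems.

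**Theorem 3** [3,4,8]: *Problem (3) has exactly one optimal solution if and only if $G$ is connected.*

*Proof.* Put $z_i=\log w_i$ and ignore the normalization for the moment. The objective is the squared length of the vector with coordinates $\log a_{ij}+z_j-z_i$, indexed by the known entries. This vector ranges over an affine subspace, which has exactly one point nearest to the origin. Two choices of $\mathbf z$ give the same point exactly when their difference is in $Z$. So the minimizers form a coset $\mathbf z^*+Z$. The condition $\sum_i e^{z_i}=1$ selects one vector from each class modulo constant vectors. Exactly one solution remains if and only if $\dim Z=1$. ∎

*Example.* Let $n=3$ and let $a_{12}=4$ be the only comparison made, so that $s=2$ and

$$\mathbf A(\mathbf x)=\begin{bmatrix}1&4&x_1\\ 1/4&1&x_2\\ 1/x_1&1/x_2&1\end{bmatrix}.$$

Since $p+1/p\ge2$, the entries of any normal form add up to at least $9$, so $\mu\ge3$. For $\mathbf x=(4t,t)$ with $t>0$, the weights $(4t,t,1)$ rescale $\mathbf A(\mathbf x)$ to the all-ones matrix. Hence $\mu=3$, and by (6) these are all the optimal completions. They form an unbounded set, yet they share a single normal form. This is why Step 1 takes a limit of normal forms instead of completions.

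## IV. DISCUSSION

Three questions help to compare the proof with earlier work.

1. *What has been removed from the original proof?* As outlined in [3], that proof of sufficiency has three ingredients. The first is Kingman's theorem. The second is a proof that $\lambda_{\max}(\mathbf B(\mathbf y))$ is strictly convex on every line on which it is not constant. The third is a set of lower bounds for $\lambda_{\max}$ in terms of the unknown and known entries, which exclude the constant case for connected graphs. None of these is used or reproved in the proofs of Theorems 1 and 2. The only estimates are the line (5) and the fact that an entry of a positive matrix is at most its row sum. Not even the continuity of $\lambda_{\max}$ is needed. Necessity, sufficiency and the disconnected case are all read from (6).

2. *Could Nussbaum's theorem be quoted instead?* For positive matrices $\mathbf M,\mathbf N$ and $0<\theta<1$, it says that the Perron eigenvalue of $[m_{ij}^{\theta}n_{ij}^{1-\theta}]$ is at most $\lambda_{\max}(\mathbf M)^{\theta}\lambda_{\max}(\mathbf N)^{1-\theta}$, with equality exactly when $\mathbf N$ is a positive multiple of a rescaling of $\mathbf M$. Step 2 follows from it, and the idea behind that step is Nussbaum's. Quoting the theorem would, however, only move the work elsewhere. Its proof, reproduced in [1, Theorem 5], applies Hölder's inequality to each row, solves the equality conditions for $n$ proportionality factors, and invokes the subinvariance theorem. For two normal forms with the same row sum, all of this reduces to (5). That route would also leave the existence of an optimal completion to be proved. Here the rescaling that shortens Step 2 also yields Step 1.

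3. *Where are the assumptions used?* Positivity gives Perron's theorem. Reciprocity turns the upper bound on the entries in Step 1 into a lower bound. The freedom of the $x_k$ to take all positive values gives the affine subspace behind (a) and (b), and makes every matrix in (6) admissible. Nothing is claimed here for completions restricted to a bounded or discrete scale. In the proof of Theorem 1, connectedness appears only in the last sentence.

## V. CONCLUSION

For every incomplete pairwise comparison matrix, problem (2) has a solution, and all optimal completions share one normal form. They differ only by rescalings that are constant on the components of the graph. The uniqueness theorem of Bozóki, Fülöp and Rónyai and their formula $s-1$ for the dimension of the optimal set both follow from this description.
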